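\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\OPT}{\mathrm{OPT}}

\title{On the Exact Price of Stability\\ of Unweighted Metric Facility Location Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a Facility Location game each of $n$ agents selects a node of a network, pays its own distance to that node, and splits the node's opening cost with the other users. For unweighted agents on metric networks, Hansen and Telelis (2008) placed the Price of Stability (PoS) of pure Nash equilibria between $1.45$ and $2.36$, and conjectured from experiments that it is about $1.77$. We prove their conjecture. We determine the worst-case PoS exactly for every $n$, and show that its supremum is $\rho=(1+\omega)/(1-\omega)=1.7718\dots$, where $\omega+\ln\omega=-1$. The upper bound comes from a potential function in which the cost share of each optimal facility is capped. We also settle what happens on metric networks when agents are weighted. One agent of weight $2$ among agents of weight $1$ can destroy all pure equilibria, and can make the PoS $\Omega(n)$ in games that have them. In contrast, for every $\alpha\geq1$ the $\alpha$-approximate strong equilibria, when they exist, have a worst-case Price of Anarchy that depends only on $\alpha$. We compute it exactly, and it equals $\rho$ at $\alpha=1$.
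\end{abstract}

\section{Introduction}

Providers of digital content often share the sites that store their data. A shared site is cheaper for each of its users, but it may lie far from some of them. When a distant user moves away, the bill of the remaining users grows, and more of them may follow. A site that is well worth its cost can thus be abandoned through a series of individually sensible decisions. The \emph{Facility Location game} with fair cost allocation models this situation. Every agent chooses one node of a network, pays for its own connection, and pays a proportional part of the cost of opening a facility there.

The loss that selfishness makes unavoidable is measured by the \emph{Price of Stability} (PoS), the ratio between the social cost of a cheapest pure Nash equilibrium and the optimum~\cite{ADKTWR}. For $n$ unweighted agents and arbitrary connection costs it is $\Theta(\log n)$. The main result of Hansen and Telelis~\cite{HT08} is an upper bound of $2.36$ when connection costs form a metric. They also gave a lower bound of $1.45$. Numerical evaluation of their examples produced values slightly above $1.77$, and they conjectured this to be the true answer. To our knowledge neither bound has been improved since. They further asked whether weighted agents always have a pure equilibrium, and whether the metric bounds for the PoS and for the Strong Price of Anarchy (SPoA) carry over to weighted agents.

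\paragraph{Summary of Results}
We close the gap for the unweighted metric game (Section~\ref{sec:pos}). Let $H(k)$ be the $k$-th harmonic number, let $\omega=0.27846\dots$ solve $\omega+\ln\omega=-1$, and put
\begin{equation}\label{eq:rho}
\rho_n=\max_{1\leq r\leq m\leq n}\;
\frac{1+m/r+\bigl(H(m)-H(r)\bigr)}{1+m/r-\bigl(H(m)-H(r)\bigr)},
\qquad
\rho=\frac{1+\omega}{1-\omega}=1.7718\dots,
\end{equation}
where $r$ and $m$ are integers. \emph{The worst-case PoS with $n$ unweighted agents on a metric network is exactly $\rho_n$.} For example, $\rho_2=7/5$, $\rho_3=29/19$ and $\rho_4=73/47$. The sequence stays below $\rho$ and converges to it. Networks on the real line suffice for the lower bound, and the supremum is still $\rho$ for metric networks in which all opening costs are equal.

As in~\cite{HT08}, the upper bound turns an arbitrary configuration into an equilibrium of comparable cost. The procedure is different, however. The bound in~\cite{HT08} is phrased for plain iterative best response, whereas we interleave best responses with a simple coordinated move. We make no claim about plain best response. On the real line our method finds an equilibrium within a factor $\rho_n$ of the optimum in polynomial time.

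The remaining sections answer the questions on weighted agents in metric networks. Pure equilibria need not exist, and among games that have them the worst-case PoS is $\Theta(n)$, even if a single agent has weight $2$ and all others have weight $1$ (Section~\ref{sec:weighted}). For $\alpha$-approximate strong equilibria, weights make no difference. In games that have such equilibria, their worst-case ratio to the optimum is an explicit number $\sigma(\alpha)$, with $\sigma(1)=\rho$, $\sigma(e)<6.48$, and $\sigma(\alpha)=\alpha(1+\ln\alpha+o(1))$ as $\alpha\to\infty$ (Section~\ref{sec:spoa}). Table~\ref{tab:results} compares these results with earlier ones.

\begin{table}[t]
\centering
\begin{tabular}{l|c|c|c}
 & Earlier work & \multicolumn{2}{c}{This paper}\\
\cline{3-4}
 & (unweighted) & Unweighted & Weighted\\
\hline
Pure equilibria & exist & exist & need not exist\\
PoS & between $1.45$ and $2.36$~\cite{HT08} & $\rho_n\to1.7718\dots$ & $\Theta(n)$\\
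SPoA, $\alpha=1$ & $O(1)$~\cite{HT08} & $1.7718\dots$ & $1.7718\dots$\\
SPoA, large $\alpha$ & $O(\alpha\ln\alpha)$~\cite{HT09} & $\sigma(\alpha)$ & $\sigma(\alpha)$\\
\hline
\end{tabular}
\caption{Metric Facility Location games. Each ratio is a worst case over the games that have an equilibrium of the relevant kind.}
\label{tab:results}
\end{table}

\section{Related Work}

Anshelevich et al.~\cite{ADKTWR} bounded the PoS of unweighted fair cost-sharing games by $H(n)$, using the potential function of Rosenthal~\cite{Rosenthal}. Better bounds for undirected broadcast games were obtained by Fiat et al.~\cite{Fiat} and by Bil\`o, Flammini and Moscardelli~\cite{BFM}. These works alternate selfish moves with group moves that follow the optimum and lower the potential, and we borrow this scheme. Modified potentials have been used before to find cheap \emph{approximate} equilibria, for instance by Christodoulou, Koutsoupias and Spirakis~\cite{CKS}. Our modification is chosen so that it affects no share that is paid in the final configuration, which is why we obtain an exact equilibrium. The equation that defines our caps resembles the one that defines the radii of Mettu and Plaxton~\cite{MP}.

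Strong equilibria go back to Aumann~\cite{Aumann}. Their cost under fair sharing was studied by Epstein, Feldman and Mansour~\cite{EFM} and by Albers~\cite{Albers}. In Section~\ref{sec:spoa} we use the argument of these papers that orders agents by their refusal to join a coalition. Chen and Roughgarden~\cite{CR} showed that weighted network design games can lack pure equilibria. Their result does not cover Facility Location, where a strategy contains only one shared resource.

\paragraph{Facility Location Games}
The closest work is that of Hansen and Telelis~\cite{HT08}. We take from it the idea of balancing a harmonic sum against the connection costs that the triangle inequality forces on an optimal cluster. Our PoS lower bounds are adaptations of their construction, for which we compute the exact value and check all equilibria. The matching upper bound is the main new contribution. They also proved that $e$-approximate strong equilibria always exist, with cost $O(1)$ times the optimum in the unweighted metric case. A later paper~\cite{HT09} gives the metric bound $O(\alpha\ln\alpha)$ for $\alpha$-approximate strong equilibria, and studies convergence time and the computation of approximate equilibria. Ma et al.~\cite{Ma} compute an exact equilibrium on the real line in polynomial time, with a logarithmic guarantee on its cost. Rodrigues, Xavier and Sch\"afer~\cite{RXS} let an agent control several terminals. In that larger class of games, pure equilibria can fail to exist and the PoS equals the Price of Anarchy. Section~\ref{sec:weighted} exhibits similar behavior for weighted agents with one terminal each.

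\section{Definitions and Preliminaries}

A network is a finite metric space $(V,d)$ with an opening cost $\beta_v\geq0$ for each node $v$. Agent $i\in\{1,\dots,n\}$ resides on $u_i\in V$ and has weight $w_i>0$. The game is \emph{unweighted} if all weights are $1$. In a profile (configuration) $s$, agent $i$ uses a node $s_i\in V$. We write $F_s$ for the set of nodes in use, $A_s(v)$ for the set of users of $v$, $n_s(v)$ for their number and $W_s(v)$ for their total weight. The individual and social costs are
\[
c_i(s)=w_i\Bigl(d(u_i,s_i)+\frac{\beta_{s_i}}{W_s(s_i)}\Bigr),
\qquad
c(s)=\sum_i c_i(s)=\sum_iw_id(u_i,s_i)+\sum_{v\in F_s}\beta_v .
\]
We call $c_i(s)/w_i$ the \emph{unit cost} of $i$. Let $\OPT=\min_s c(s)$ and $x^+=\max\{x,0\}$.

\medskip\noindent\textbf{Pure Nash Equilibria}
A profile is a pure Nash equilibrium if no agent can lower its cost by changing its own node. In the unweighted game every minimizer of Rosenthal's potential $\sum_id(u_i,s_i)+\sum_v\beta_vH(n_s(v))$ is an equilibrium. Such a minimizer can be expensive even on two nodes. Put all agents on a node of opening cost $1$, and put a node of opening cost $0$ at distance $H(n)/(2n)$. Since $H(k)\geq kH(n)/n$ for $k\leq n$, the potential is minimized when everybody uses the second node. This costs $H(n)/2$, whereas $\OPT\leq1$.

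\begin{definition}[Strong equilibria]
For $\alpha\geq1$, a profile $s$ is an $\alpha$-approximate strong equilibrium if there is no nonempty set $I$ of agents, together with a profile $s'$ that agrees with $s$ outside $I$, such that $c_i(s)>\alpha c_i(s')$ for all $i\in I$.
\end{definition}

The SPoA of a game is the largest cost of such a profile, divided by $\OPT$. We finish this section by relating the two quantities in~\eqref{eq:rho}.

\begin{lemma}\label{lem:rho}
We have $\rho=\max_{y\geq1}\frac{1+y+\ln y}{1+y-\ln y}$, with the maximum at $y=1/\omega$. Moreover $\rho_n<\rho$ for all $n$, and $\rho_n\to\rho$.
\end{lemma}

\begin{proof}
For $y>0$ we have $\ln y=\ln(\omega y)+1+\omega\leq\omega(1+y)$, with equality at $y=1/\omega$. This gives the first claim. The fraction in~\eqref{eq:rho} equals $1$ when $r=m$, and $H(m)-H(r)<\ln(m/r)$ when $r<m$. Hence $\rho_n<\rho$. For the limit take $m=n$ and $r=\lceil\omega n\rceil$.
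\end{proof}

\section{Unweighted Agents: The Exact Price of Stability}\label{sec:pos}

Fix any profile $s^*$ of an unweighted game. The plan is as follows. We give each facility of $s^*$ a \emph{cap}, and form Rosenthal's potential as if no user of the facility ever paid a share above the cap. This removes the large terms of the harmonic sum, and the potential of $s^*$ becomes at most $\rho_nc(s^*)$. We then descend on the capped potential. The obstacle is that the descent may reach a profile in which some true share exceeds its cap. The caps are just large enough to guarantee further progress from every such profile.

For $v\in F_{s^*}$ define
\[
m_v=n_{s^*}(v),\qquad x_i=d(u_i,v)\quad\text{for } i\in A_{s^*}(v),\qquad D_v=\sum_{i\in A_{s^*}(v)}x_i ,
\]
so that $c(s^*)=\sum_{v\in F_{s^*}}(\beta_v+D_v)$. For every node $v$ let $p_v(k)=\beta_v/k$ be the share of each of $k$ users. The cap $q_v$ of $v\in F_{s^*}$ is the largest solution of
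\begin{equation}\label{eq:cap}
\sum_{k=1}^{m_v}\bigl(q_v-p_v(k)\bigr)^+=2D_v .
\end{equation}
The left side is continuous in $q_v$, vanishes up to $p_v(m_v)$, and increases strictly and without bound from there on. Thus $q_v$ is well defined and $q_v\geq p_v(m_v)$. For $v\notin F_{s^*}$ set $q_v=\infty$. The capped shares and the capped potential are
\[
f_v(k)=\min\{q_v,p_v(k)\},\qquad
G_v(k)=\sum_{j=1}^kf_v(j),\qquad
\Psi(s)=\sum_id(u_i,s_i)+\sum_{v\in V}G_v(n_s(v)).
\]
Each $f_v$ is non-increasing. If agent $i$ moves from $v$ to $z\neq v$, turning $s$ into $s'$, then
\begin{equation}\label{eq:move}
\begin{split}
\Psi(s')-\Psi(s)&=d(u_i,z)+f_z(n_s(z)+1)-d(u_i,v)-f_v(n_s(v))\\
&\leq c_i(s')-d(u_i,v)-f_v(n_s(v)).
\end{split}
\end{equation}

Call $v$ \emph{overpriced} in $s$ if $v\in F_s$ and $p_v(n_s(v))>q_v$. An overpriced node belongs to $F_{s^*}$ and has $n_s(v)<m_v$. A \emph{recall to $v$} moves all agents of $A_{s^*}(v)\setminus A_s(v)$ to $v$ and leaves everybody else in place.

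\medskip\noindent\textbf{Best Response with Recalls}
Given the current profile $s$, repeat the following.
\begin{enumerate}
\item Suppose that no node is overpriced. If $s$ is a pure Nash equilibrium, stop. Otherwise let an agent that can improve play a best response.
\item Suppose that some node is overpriced. Let $v$ be an overpriced node \emph{of smallest cap}, and let $j$ be any user of $v$.
\begin{enumerate}
\item If a best response of $j$ costs less than $d(u_j,v)+q_v$, let $j$ play it.
\item Otherwise perform a recall to $v$.
\end{enumerate}
\end{enumerate}
Best responses and equilibria always refer to the true costs $c_i$. The next lemma is the only place in the upper bound where the triangle inequality is needed.

\begin{lemma}\label{lem:recall}
A recall in step 2(b) does not increase $\Psi$, and it strictly decreases the number of agents $i$ with $s_i\neq s_i^*$.
\end{lemma}

\begin{proof}
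We first show that
\begin{equation}\label{eq:far}
d(v,z)+f_z(n_s(z))\geq q_v\qquad\text{for every }z\in F_s .
\end{equation}
If $z$ is overpriced, then $f_z(n_s(z))=q_z\geq q_v$ by the choice of $v$. If it is not, then $z\neq v$ and $f_z(n_s(z))=p_z(n_s(z))$. Since step 2(a) did not apply,
\[
d(u_j,v)+q_v\leq d(u_j,z)+p_z(n_s(z)+1)\leq d(u_j,v)+d(v,z)+p_z(n_s(z)),
\]
and~\eqref{eq:far} follows.

Let $\ell=n_s(v)$, let $M=A_{s^*}(v)\setminus A_s(v)$ be the set of recalled agents, and let $s'$ be the new profile. Then $|M|\geq m_v-\ell>0$. Every agent of $M$ returns to its node in $s^*$, which proves the second claim.

If a node $z\neq v$ loses $k$ users, its term in $\Psi$ falls by at least $kf_z(n_s(z))$, because $f_z$ is non-increasing. Therefore
\[
\Psi(s')-\Psi(s)\leq
\sum_{i\in M}x_i+\sum_{k=\ell+1}^{\ell+|M|}f_v(k)
-\sum_{i\in M}\Bigl(d(u_i,s_i)+f_{s_i}(n_s(s_i))\Bigr).
\]
For $i\in M$ we have $d(u_i,s_i)\geq d(v,s_i)-x_i$. By~\eqref{eq:far}, the term of $i$ in the last sum is then at least $q_v-x_i$. Using $q_v-f_v(k)=(q_v-p_v(k))^+$ we obtain
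\[
\Psi(s')-\Psi(s)\leq2\sum_{i\in M}x_i-\sum_{k=\ell+1}^{\ell+|M|}\bigl(q_v-p_v(k)\bigr)^+ .
\]
The first term is at most $2D_v$. As $v$ is overpriced, $(q_v-p_v(k))^+=0$ for all $k\leq\ell$. Also $\ell+|M|\geq m_v$. Hence the subtracted sum contains every nonzero term of~\eqref{eq:cap}, and is at least $2D_v$.
\end{proof}

\begin{proposition}\label{prop:descent}
From any initial profile $s^0$, best response with recalls stops at a pure Nash equilibrium $s$ with $c(s)\leq\Psi(s^0)$.
\end{proposition}

\begin{proof}
In step 1 the moving agent $i$ leaves a node that is not overpriced, so the bound in~\eqref{eq:move} equals $c_i(s')-c_i(s)<0$. In step 2(a) it equals $c_j(s')-d(u_j,v)-q_v<0$. Together with Lemma~\ref{lem:recall}, this shows that the pair $\bigl(\Psi(s),|\{i:s_i\neq s_i^*\}|\bigr)$ decreases lexicographically at every move. There are finitely many profiles, so the procedure stops.

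The final profile $s$ is an equilibrium with no overpriced node. Hence, for each $v\in F_s$,
\[
G_v(n_s(v))\geq n_s(v)f_v(n_s(v))=n_s(v)p_v(n_s(v))=\beta_v .
\]
Thus $c(s)\leq\Psi(s)\leq\Psi(s^0)$.
\end{proof}

It remains to compare the capped potential of $s^*$ with its cost, one facility at a time.

\begin{lemma}\label{lem:cluster}
For every $v\in F_{s^*}$ we have $D_v+G_v(m_v)\leq\rho_n(\beta_v+D_v)$. Consequently $\Psi(s^*)\leq\rho_nc(s^*)$.
\end{lemma}

\begin{proof}
If $\beta_v=0$, then $G_v(m_v)=0$ and the claim holds since $\rho_n\geq1$. Otherwise scale all costs so that $\beta_v=1$. Write $m=m_v$ and $\Gamma(q)=\sum_{k=1}^m\min\{q,1/k\}$. Then $G_v(m)=\Gamma(q_v)$, and~\eqref{eq:cap} reads $2D_v=mq_v-\Gamma(q_v)$. So
\[
\frac{D_v+G_v(m)}{1+D_v}=R(q_v),\qquad\text{where}\quad
R(q)=\frac{mq+\Gamma(q)}{2+mq-\Gamma(q)} .
\]
Recall that $q_v\geq1/m$. On each interval $[1/(r+1),1/r]$ with $1\leq r<m$, the function $R$ is a quotient of affine functions with positive denominator, and is therefore monotone. For $q\geq1$ we have $R(q)=1+(2H(m)-2)/(2+mq-H(m))$, which is non-increasing. Hence $R(q_v)\leq R(1/r)$ for some $r\in\{1,\dots,m\}$. Since $\Gamma(1/r)=1+H(m)-H(r)$, the value $R(1/r)$ is the fraction in~\eqref{eq:rho}. Summing over $v\in F_{s^*}$ gives the second claim.
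\end{proof}

\begin{theorem}\label{thm:upper}
Let $s^*$ be any profile of an unweighted metric Facility Location game with $n$ agents. Best response with recalls, started at $s^*$, stops at a pure Nash equilibrium $s$ with $c(s)\leq\rho_nc(s^*)$.
\end{theorem}

\begin{proof}
Apply Proposition~\ref{prop:descent} with $s^0=s^*$, and then Lemma~\ref{lem:cluster}.
\end{proof}

\begin{corollary}\label{cor:pos}
Every unweighted metric Facility Location game with $n$ agents has Price of Stability at most $\rho_n<\rho=1.7718\dots$.
\end{corollary}

\begin{remark}
The same bound holds under economies of scale. Suppose that $k$ users of $v$ share equally a cost $C_v(k)\geq0$, where $C_v(k)$ is non-decreasing and $p_v(k)=C_v(k)/k$ is non-increasing. Lemma~\ref{lem:recall} and Proposition~\ref{prop:descent} need only the monotonicity of $p_v$. For Lemma~\ref{lem:cluster} put $\beta_v=C_v(m_v)$, so that $p_v(k)\leq\beta_v/k$ for $k\leq m_v$. Raising these shares to $\beta_v/k$ cannot decrease $q_v$ or $G_v(m_v)$, and it leaves $c(s^*)$ unchanged.
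\end{remark}

We do not bound the running time on general metrics. On the line, the dynamic programming approach of Ma et al.~\cite{Ma} can be applied to $\Psi$, and their logarithmic guarantee improves to $\rho_n$.

\begin{corollary}
For unweighted agents on the real line with rational data, a pure Nash equilibrium of cost at most $\rho_n\OPT$ can be computed in polynomial time.
\end{corollary}

\begin{proof}
Consider an objective $\sum_id(u_i,s_i)+\sum_vE_v(n_s(v))$ with $E_v(0)=0$. Number the agents and the nodes $v_1,v_2,\dots$ from left to right. For fixed numbers $n_s(v)$, the order-preserving assignment minimizes total distance. So the least value $T(j,i)$ of serving the first $i$ agents by the first $j$ nodes satisfies
\[
T(j,i)=\min_{0\leq k\leq i}\Bigl\{T(j-1,k)+E_{v_j}(i-k)+\sum_{l=k+1}^id(u_l,v_j)\Bigr\},
\]
with $T(0,0)=0$ and $T(0,i)=\infty$ for $i>0$. Taking $E_v(k)=\beta_v$ for $k\geq1$ yields an optimum $s^*$. Solve the piecewise linear equations~\eqref{eq:cap}, and take $E_v=G_v$ to find a minimizer $s^0$ of $\Psi$. Run best response with recalls from $s^0$. As $\Psi$ cannot decrease, every move is a recall, and by Lemma~\ref{lem:recall} there are at most $n$ of them. The result costs at most $\Psi(s^0)\leq\Psi(s^*)\leq\rho_n\OPT$.
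\end{proof}

\subsection{A Matching Lower Bound}

Following~\cite{HT08}, we place agents between a good facility and a cheap hub so that they desert the facility one after another.

\begin{theorem}\label{thm:lower}
For every $n$ and $\delta>0$ there is an unweighted game with $n$ agents on the real line whose Price of Stability exceeds $\rho_n-\delta$. Hence the worst-case Price of Stability of unweighted metric games with $n$ agents is exactly $\rho_n$.
\end{theorem}

\begin{proof}
Let $r$ and $m$ attain the maximum in~\eqref{eq:rho}, and let $h=H(m)-H(r)$. For $\epsilon\in(0,1)$ and $k=1,\dots,m$ put
\[
t=\frac{1-\epsilon}{r},\qquad b_k=(1-\epsilon)\min\Bigl\{\frac1r,\frac1k\Bigr\},\qquad x_k=\frac{t-b_k}{2}.
\]
Place a node $v$ at $0$ with $\beta_v=1$, and a node $z$ at $t$ with $\beta_z=0$. Agent $k\leq m$ resides at the point $x_k$, so its distance from $z$ is $t-x_k=x_k+b_k$. The other $n-m$ agents reside on $z$. Nodes other than $v$ and $z$ have opening cost $n$.

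In an equilibrium nobody pays more than its distance from $z$, which is below $1$. So only $v$ and $z$ can be in use, and the residents of $z$ use $z$. Suppose that $v$ has $\ell\geq1$ users. The largest index $k$ among them is at least $\ell$, and this agent pays $x_k+1/\ell>x_k+b_k$, a contradiction. Thus in every equilibrium all agents use $z$. As $\sum_kb_k=(1-\epsilon)(1+h)$, the cost is
\[
\sum_{k=1}^m\frac{t+b_k}{2}=\frac{1-\epsilon}{2}\Bigl(\frac mr+1+h\Bigr).
\]
Serving the first $m$ agents at $v$ instead costs $1+\frac{1-\epsilon}{2}\bigl(\frac mr-1-h\bigr)$. The quotient tends to $\rho_n$ as $\epsilon\to0$. Corollary~\ref{cor:pos} gives the last claim.
\end{proof}

The examples behind the conjecture in~\cite{HT08} have equal opening costs. This restriction does not change the supremum.

\begin{proposition}
Over unweighted metric games in which every node has opening cost $1$, the supremum of the Price of Stability is $\rho$.
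\end{proposition}

\begin{proof}
For integers $1\leq r\leq m$ and $k=1,\dots,m$ put $t=1/(r+2)$, $b_k=\min\{t,1/(k+2)\}$ and $x_k=(t-b_k)/2$. Let $B=\sum_kb_k$. A \emph{block} has a node $v$ and $m$ agents. It is joined to a hub $z$ by paths $v,u_k,z$ whose two edges have lengths $x_k$ and $x_k+b_k$. Agent $k$ resides on $u_k$, and we identify $u_k$ with $v$ if $x_k=0$. Take $K$ blocks with a common hub, place $N$ further agents on the hub, and use shortest-path distances. Every node other than $z$ is farther than $t/2$ from $z$. Also $d(u_k,z)=x_k+b_k\leq t$, and every node other than $u_k$ is at distance at least $x_k$ from $u_k$. Choose $N\geq4Km$ so large that $2/N<t/2$ and $b_k+2/N<1/(k+1)$ for all $k\leq m$.

We claim that every equilibrium costs at least $K\sum_k(x_k+b_k)=K(mt+B)/2$. If $z$ has fewer than $N/2$ users, its residents alone pay at least $Nt/4\geq Kmt$, which suffices. Otherwise any agent can use $z$ for a share of at most $2/N$. Then a node $y\neq z$ can be used only by agents of its own block, since any other agent would save more than $t/2$ in distance by moving to $z$. Suppose that $y$ has $\ell\geq1$ users. If $\ell=1$, the user pays at least $1>t+2/N$ and prefers $z$. If $\ell\geq2$, all users but at most one satisfy $d(u_k,y)\geq x_k$. One of these has index $k\geq\ell-1$. It pays at least $x_k+1/(k+1)$ and again prefers $z$. So everybody uses $z$, and the claim follows.

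Opening the hub and the node $v$ of every block costs $1+K+K(mt-B)/2$. Letting $K\to\infty$ shows that the supremum of the PoS is at least $(mt+B)/(2+mt-B)$. Now take $m=\lceil r/\omega\rceil$ and let $r\to\infty$. Then $mt\to1/\omega$ and $B\to1+\ln(1/\omega)$, so the bound tends to $\rho$ by Lemma~\ref{lem:rho}. Corollary~\ref{cor:pos} gives the reverse inequality.
\end{proof}

\section{Pure Equilibria of Weighted Agents}\label{sec:weighted}

Theorem~\ref{thm:upper} has no counterpart for weighted agents. Our example is built on a cycle of six nodes, the shape used in~\cite{HT08} to rule out strong equilibria.

\begin{theorem}
Consider metric games with $n$ agents, one of weight $2$ and the others of weight $1$. For $n=4$ there is such a game with no pure Nash equilibrium. For every $n\geq5$ there is one that has a pure Nash equilibrium and Price of Stability at least $(n-4)/5$.
\end{theorem}

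\begin{proof}
Take the cycle $u_1,v_1,u_2,v_2,u_3,v_3$ and one more node $z$ attached to $v_3$. The edge lengths are
\[
\begin{array}{ccccccc}
u_1v_1&v_1u_2&u_2v_2&v_2u_3&u_3v_3&v_3u_1&v_3z\\\hline
100&100&117&117&100&103&200
\end{array}
\]
and $d$ is the shortest-path metric. The nodes $v_1,v_2,v_3,z$ have opening costs $76,60,144,250$, and each of $u_1,u_2,u_3$ has opening cost $300(n+1)$. Agents $1,2,3$ reside on $u_1,u_2,u_3$, agent $4$ resides on $v_3$, and the other $n-4$ agents reside on $z$. Agent $3$ has weight $2$. Indices on the cycle are taken modulo $3$.

Whatever the others do, agents $1,2,3$ can secure a unit cost of at most $176$, agent $4$ at most $144$, and a resident of $z$ at most $250$. Using one of $u_1,u_2,u_3$ costs at least $300$ per unit. Comparing with the distances, a best response of agent $i\leq3$ is always $v_i$ or $v_{i-1}$, that of agent $4$ is $v_3$, and that of a resident of $z$ is $z$ or $v_3$.

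Suppose that in some equilibrium no resident of $z$ uses $v_3$. The unit costs of agent $i\leq3$ are then as follows.
\[
\begin{array}{c|cc|cc}
 &\multicolumn{2}{c|}{\text{at }v_i}&\multicolumn{2}{c}{\text{at }v_{i-1}}\\
i&\text{with }i+1&\text{without }i+1&\text{with }i-1&\text{without }i-1\\\hline
1&138&176&139&175\\
2&137&177&138&176\\
3&136&148&137&147
\end{array}
\]
In each row the first entry is strictly the smallest and the second is strictly the largest. So agent $i$ uses $v_i$ if and only if agent $i+1$ does not use $v_{i+1}$. These three conditions cannot hold together. In particular there is no equilibrium for $n=4$.

Now let $n\geq5$. We have shown that in every equilibrium some resident of $z$ uses $v_3$. If $k\geq1$ others used $z$, then, with $W$ the weight on $v_3$, the equilibrium conditions would give
\[
\frac{250}{k}\leq200+\frac{144}{W+1}<200+\frac{144}{W}\leq\frac{250}{k+1},
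\]
which is false. So all residents of $z$ use $v_3$, and every equilibrium costs at least $200(n-4)$.

An equilibrium does exist: let agent $2$ use $v_1$ and let all others use $v_3$. The share per unit of weight at $v_3$ is at most $144/5<29$. Agent $1$ pays less than $132$, against $138$ at $v_1$. Agent $2$ pays $176$, against $177$ at $v_2$. Agent $3$ pays less than $129$ per unit, against $147$ at $v_2$. A resident of $z$ pays less than $229$, against $250$ at $z$.

Finally, serving agents $1,2$ at $v_1$, agents $3,4$ at $v_3$ and the rest at $z$ costs $870$. The PoS is thus at least $200(n-4)/870\geq(n-4)/5$.
\end{proof}

The order of growth is tight for arbitrary weights. If $s$ is an equilibrium and $s^*$ is optimal, then $c_i(s)\leq w_id(u_i,s_i^*)+\beta_{s_i^*}\leq\OPT$ for every $i$, so $c(s)\leq n\OPT$.

\section{The Exact Strong Price of Anarchy}\label{sec:spoa}

Fix $\alpha\geq1$, and let $\theta>0$ be the solution of
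\begin{equation}\label{eq:theta}
\ln\alpha+(1+\theta)\ln\Bigl(1+\frac1\theta\Bigr)=1+\frac{(1+\alpha)\theta}{\alpha}.
\end{equation}
It exists and is unique, because the left side decreases from $\infty$ to $1+\ln\alpha$ and the right side increases from $1$ to $\infty$. Put
\[
\lambda=\frac{(1+\alpha)\theta}{\alpha},\qquad\sigma(\alpha)=\alpha(1+\lambda).
\]
For $\alpha=1$ the solution is $\theta=\omega/(1-\omega)$, so $\sigma(1)=\rho$. For $\alpha=e$ it is $\theta\approx1.0110$, so $\sigma(e)<6.48$. As $\alpha\to\infty$ we have $\theta\to\infty$, and~\eqref{eq:theta} gives $\sigma(\alpha)=\alpha(1+\ln\alpha+o(1))$.

\begin{theorem}\label{thm:spoa}
In a metric Facility Location game with arbitrary positive weights, every $\alpha$-approximate strong equilibrium costs at most $\sigma(\alpha)\OPT$. For every $\alpha\geq1$ the constant $\sigma(\alpha)$ is best possible, even for unweighted agents on a tree.
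\end{theorem}

Both directions use the function
\[
g(y)=\min\Bigl\{1,\frac1y\Bigr\}-\frac\theta\alpha\Bigl(1-\frac\alpha y\Bigr)^+,\qquad y>0 .
\]
It is bounded, continuous and non-increasing, and it vanishes at $y_0=\alpha(1+1/\theta)$. By~\eqref{eq:theta},
\begin{equation}\label{eq:integral}
\max_{Y\geq0}\int_0^Yg(y)\,dy=\int_0^{y_0}g(y)\,dy
=1+\ln\alpha+\int_\alpha^{y_0}\Bigl(\frac{1+\theta}{y}-\frac\theta\alpha\Bigr)dy=1+\lambda .
\end{equation}

\begin{lemma}\label{lem:strong}
Let $s$ be an $\alpha$-approximate strong equilibrium. For every node $v$ and every nonempty set $S$ of agents,
\[
\sum_{i\in S}c_i(s)\leq\sigma(\alpha)\Bigl(\beta_v+\sum_{i\in S}w_id(u_i,v)\Bigr).
\]
\end{lemma}

\begin{proof}
Write $a_i=c_i(s)/w_i$, $x_i=d(u_i,v)$ and $t=\min_{z\in F_s}\bigl(d(v,z)+\beta_z/W_s(z)\bigr)$. Taking $z=s_i$ shows that $t\leq x_i+a_i$. By moving to a node that attains the minimum, or staying there, agent $i$ obtains a unit cost of at most $x_i+t$. Hence $a_i\leq\alpha(x_i+t)$.

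Every nonempty $I\subseteq S$ contains an agent with $a_i\leq\alpha\bigl(x_i+\beta_v/\sum_{j\in I}w_j\bigr)$. Otherwise all members of $I$ would gain more than a factor $\alpha$ by playing $v$ together. Start from $I=S$, give such an agent the number $|I|$, remove it, and repeat. With $W_k=w_1+\dots+w_k$ we obtain
\[
t-x_k\leq a_k\leq\alpha\Bigl(x_k+\min\Bigl\{t,\frac{\beta_v}{W_k}\Bigr\}\Bigr),\qquad k=1,\dots,|S|.
\]
If $t=0$ or $\beta_v=0$, then $a_k\leq\alpha x_k$ and we are done. Otherwise, the two ends of this chain and $x_k\geq0$ give $(1+\alpha)x_k\geq(t-\alpha\beta_v/W_k)^+$. Therefore
\[
\frac{a_k}{\alpha}-(1+\lambda)x_k\leq\min\Bigl\{t,\frac{\beta_v}{W_k}\Bigr\}-\lambda x_k\leq t\,g\Bigl(\frac{tW_k}{\beta_v}\Bigr).
\]
Multiply by $w_k$ and sum. Since $g$ is non-increasing, \eqref{eq:integral} yields
\[
\frac1\alpha\sum_kc_k(s)-(1+\lambda)\sum_kw_kx_k
\leq\int_0^{W_{|S|}}t\,g\Bigl(\frac{tW}{\beta_v}\Bigr)dW\leq(1+\lambda)\beta_v .\qedhere
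\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:spoa}]
For the upper bound take an optimum $s^*$, and sum Lemma~\ref{lem:strong} over $v\in F_{s^*}$ with $S=A_{s^*}(v)$.

For the lower bound take $n$ unweighted agents and put
\[
t=\frac{y_0}{n},\qquad x_k=\frac{(t-\alpha/k)^+}{1+\alpha},\qquad a_k=\alpha\Bigl(x_k+\min\Bigl\{t,\frac1k\Bigr\}\Bigr).
\]
The tree has a center $v$ with $\beta_v=1$ and, for each $k$, a path $v,u_k,z_k$ with edge lengths $x_k$ and $a_k$. Agent $k$ resides on $u_k$, which is identified with $v$ if $x_k=0$. Each $z_k$ has opening cost $0$, and each $u_k\neq v$ has opening cost $n\max_ja_j$. Let $s$ be the profile in which agent $k$ uses $z_k$ and pays $a_k$.

We check that $s$ is an $\alpha$-approximate strong equilibrium. First, $x_j+a_j\geq t$ for all $j$. Indeed, if $t\leq1/j$ then $a_j\geq t$, and otherwise $x_j+a_j=(1+\alpha)x_j+\alpha/j\geq t$. So at a node $z_j$ with $j\neq k$, agent $k$ would pay at least $x_k+t\geq a_k/\alpha$. At a node $u_j\neq v$ it would pay at least $a_k$. In a successful deviation, therefore, all agents that change their node go to $v$. If there are $\ell\geq1$ of them, one has index $k\geq\ell$ and pays $x_k+1/\ell\geq a_k/\alpha$. Hence no deviation succeeds.

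Let $D=\sum_kx_k$, so that $\OPT\leq1+D$. By construction
\[
\frac{c(s)}{\alpha}-(1+\lambda)D=\sum_{k=1}^nt\,g(tk).
\]
This is a Riemann sum for $\int_0^{y_0}g=1+\lambda$. Thus $c(s)=\sigma(\alpha)(1+D)-o(1)$ as $n\to\infty$, and $c(s)/\OPT\geq\sigma(\alpha)-o(1)$.
\end{proof}

Theorem~2 of~\cite{HT08} (arXiv version) states that every weighted Facility Location game has an $e$-approximate strong equilibrium. We conclude the following.

\begin{corollary}
Every weighted metric Facility Location game has an $e$-approximate strong equilibrium, and each such equilibrium costs at most $6.48\,\OPT$.
\end{corollary}

\section{Open Problems}

Theorem~\ref{thm:upper} relies on recalls. We do not know whether some order of plain best responses, started at an optimum, always reaches an equilibrium within the factor $\rho$. The complexity of computing an exact equilibrium of an unweighted game on a general metric is also open~\cite{Ma}. For weighted agents on metric networks, it remains to find the least $\alpha$ for which $\alpha$-approximate pure equilibria always exist. It is at most $e$, and the example of Section~\ref{sec:weighted} shows that it exceeds $1$.

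\end{document}
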